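# Sharp Expressivity Thresholds for Geometric Invariants Across Dimensions, Species, and Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Atom-centred models describe a neighborhood by a histogram of its small clusters. Which neighborhoods does this histogram fail to identify? For third-order correlations of one species in three dimensions, failure is known to begin at six neighbors. We extend this to a complete classification: in every dimension and for every list of species counts, we decide whether the third-order correlation is injective. In three dimensions it fails exactly when there are at least six neighbors, including two disjoint same-species pairs. We also find a sharp threshold at every order $k\ge3$ when no species occurs more than twice. In $\mathbb R^d$ the first failure is at exactly $2k$ neighbors if $k\le d$, and there is no failure if $k>d$. Finally, for one species in three dimensions, we reduce the smallest known collisions at orders four to seven from 13, 26, 161 and 9,912 neighbors to 11, 21, 55 and 315. We also construct collisions at orders eight and nine, beyond the highest order previously reported.

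## 1 Introduction

Density correlations are a standard way to present a local environment to a regression model (Bartók et al., 2013; Drautz, 2019). The correlation of order $k$ counts the shapes formed by $k$ neighbors and the centre. Two environments with the same counts receive the same prediction, so it matters exactly when this can happen.

Pozdnyakov et al. (2020) found such collisions at orders two and three. Domina & Ceriotti (2026) found them through order seven, along with a six-point family at order three. Anonymous (2026) proved that six is optimal for distinct points of one species in $\mathbb R^3$. That paper also showed that most species assignments destroy its six-point example. It did not determine which compositions are safe, or treat other dimensions and orders.

We prove three results.

1. We classify all dimensions and compositions for which the third-order correlation is injective, with no bound on the number of points. The six-neighbor threshold is one case of this classification.
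2. We determine the exact threshold at every order $k\ge3$ and in every dimension when each species occurs at most twice.
3. We improve the three-dimensional size bounds at orders four to seven, and show that orders eight and nine are also incomplete.

The five-point theorem of Anonymous (2026) is quoted as a base case for the first result. Everything else is proved below without computer assistance.

## 2 Correlations and the reconstruction problem

A *cloud* $X$ is a multiset of $N$ points of $\mathbb R^d$, each labelled by a species. It is *simple* if its points are distinct and nonzero. Its *composition* $\lambda$ lists the number of points of each species. Two clouds are *congruent* if an element of $O(d)$ carries one to the other and preserves species. With $\mu_X$ the counting measure of the labelled points, put

$$C_k(X)=\int_{O(d)}(Q_\#\mu_X)^{\otimes k}\,dQ .$$

Averaging over $SO(d)$ instead gives $C_k^+$, which also retains the parity-odd channels. A *collision* is a noncongruent pair with the same composition and the same correlation. Mirror images count as congruent throughout.

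A *$j$-card* is the congruence class of $j$ points of the cloud with distinct indices. The next lemma is the labelled version of Lemma 1 of Anonymous (2026).

**Lemma 1 (Correlations and cards).** *For clouds of equal size, $C_k(X)=C_k(Y)$ if and only if their multisets of $j$-cards agree for all $j\le k$.*

*Proof.* The orbit of a tuple is determined by its labels and Gram matrix. Hence $C_k$ is equivalent to the multiset of labelled Gram matrices of all $N^k$ index tuples. Marginals give the shorter tuples. Sorting tuples by their repeated indices and inducting on length converts these data to the cards, and conversely. ∎

A *shell* consists of all points with a given species and norm. Equal correlations give equal shell sizes. Moreover, take at most $k$ independent uniform draws from prescribed shells. Then $C_k$ determines the mean of every function of their inner products.

A list of sizes *contains* $(a_1,\dots,a_r)$ if one can select disjoint groups of $a_1,\dots,a_r$ points, each group inside a single class of the list. Several groups may use the same class. For example, $(6)$ and $(3,3)$ contain $(2,2,1,1)$, while $(3,1,1,1)$ does not.

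The base case is the following computer-assisted result.

**Five-point theorem (Anonymous, 2026, Theorem 1).** *Two single-species clouds of $N\le5$ distinct points in $\mathbb R^3$ with the same $C_3$ are congruent.*

## 3 Sharp expressivity thresholds

**Theorem 1 (Complete third-order classification).** *There is no $C_3$ collision in $\mathbb R^1$. For $d\ge2$, a $C_3$ collision of composition $\lambda$ exists in $\mathbb R^d$ if and only if the following condition holds.*

| Dimension | Condition |
|---|---|
| $d=2$ | $\lambda$ contains $(3,3)$ or $(4,2,2)$ |
| $d=3$ | $\lambda$ contains $(2,2,1,1)$ |
| $d\ge4$ | $\lambda$ contains $(2,2,1,1)$ or $(4,1)$ |

*For $d\ge3$ the colliding clouds can be chosen simple.*

Write $(2^{k-1},1,1)$ for the list with $k-1$ twos and two ones.

**Theorem 2 (The $2k$ threshold).** *Let $k\ge3$, and let every entry of $\lambda$ be at most two. A $C_k$ collision of composition $\lambda$ exists in $\mathbb R^d$ if and only if $d\ge k$ and $\lambda$ contains $(2^{k-1},1,1)$. When it exists, it can be chosen simple. In $\mathbb R^3$, no such composition has a $C_3^+$ collision.*

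The injectivity statements in both theorems hold more generally with the list of shell sizes in place of $\lambda$. They therefore also apply to single-species clouds with few repeated radii. We prove them in this form in Sections S1–S3.

**The switching chain.** One family supplies the collisions in Theorem 2 and all the $(2,2,1,1)$ cases of Theorem 1. For positive parameters, define vectors in $\mathbb R^k$ by

$$p=ae_1,\qquad t_i=\alpha_ie_i+\beta_ie_{i+1}\quad(1\le i<k),\qquad q=be_k .$$

Choose their $k+1$ norms to be distinct, and set

$$X=\{p,\pm t_1,\dots,\pm t_{k-1},q\},\qquad Y=\{p,\pm t_1,\dots,\pm t_{k-1},-q\}. \tag{1}$$

Any assignment of species that is constant on each pair $\pm t_i$ is allowed.

Number the shells $0,\dots,k$ in the displayed order. The map that fixes the first $i$ coordinates and negates the others carries every shell of $X$, except the $i$th, to the corresponding shell of $Y$. Sort the cards of size at most $k$ by the set of shells they meet. Each class misses a shell, so one of these maps matches it. Thus $C_k(X)=C_k(Y)$.

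The nonzero product

$$(p\cdot t_1)(t_1\cdot t_2)\cdots(t_{k-1}\cdot q)$$

is unchanged by $t_i\mapsto-t_i$ and has opposite signs in the two clouds. So the clouds are not congruent. Further points of any species can be added on the ray through $p$, at new radii, and treated together with $p$.

For $k=3$, an integer example is

$$p=(1,0,0),\quad t_1=(1,1,0),\quad t_2=(0,1,2),\quad q=(0,0,2). \tag{2}$$

The six parameters of this three-dimensional family can be recovered from the Gram matrix. The previously known six-point family has four.

**Theorem 3 (Higher orders in three dimensions).** *There are $C_k$ collisions of simple single-species clouds in $\mathbb R^3$ with the following numbers of points.*

| Order $k$ | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| This paper | 11 | 21 | 55 | 315 | 4,294 | 750,344 |
| Domina & Ceriotti (2026) | 13 | 26 | 161 | 9,912 | none | none |

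**The eleven-point pair.** Use cylindrical coordinates $(r,\theta,z)$, with angles in degrees. Let $X$ consist of the five groups below. Obtain $Y$ by changing the angles of $V$ to $120,300$. The last column gives an isometry that matches the two clouds once the group in that row is deleted.

| Group | $r$ | $z$ | Angles | Isometry after deletion |
|---|---|---|---|---|
| $T$ | 3 | 0 | $0,120,240$ | $\theta\mapsto180-\theta$ |
| $T'$ | 4 | 0 | $30,150,270$ | $\theta\mapsto-\theta$ |
| $U$ | 1 | 1 | $0,180$ | $\theta\mapsto\theta+240$ |
| $V$ | 1 | $-1$ | $60,240$ | identity |
| pole | 0 | 1 | | $(\theta,z)\mapsto(\theta+120,-z)$ |

The last map matches all cards that avoid the pole. A card of size at most four that contains the pole misses one of the other groups, and the first four maps act group by group. Hence $C_4(X)=C_4(Y)$.

A congruence would fix the pole, and so preserve $T$, $T'$ and $U$. Preserving the pole and both triangles leaves only rotations by multiples of $120^\circ$. Preserving $U$ then leaves only the identity, and $X\ne Y$. Orders five to nine are treated in Section S4.

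## 4 Consequences for learning

**Corollary 1 (Universality by composition).** *Fix a dimension, order and composition for which Theorem 1 or 2 excludes collisions. On clouds in a closed ball about the origin, every continuous congruence-invariant target is a continuous function of the correlation, with the weak topology on measures.*

*Proof.* The correlation is a continuous injection from the compact space of congruence classes to a Hausdorff space. Its inverse on the image is therefore continuous. ∎

Conversely, species channels often fail to remove the obstruction. Eight of the eleven compositions of six points have a third-order collision in $\mathbb R^3$, including the four-species composition $A_2B_2CD$. The only safe ones are $A_3BCD$, $A_2BCDE$ and $ABCDEF$.

For a quantitative example, take the target used by Anonymous (2026):

$$\sum_{i,j,l,m\text{ distinct}}(x_i\cdot x_j)(x_j\cdot x_l)(x_l\cdot x_m).$$

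In the pair (2), only paths with an endpoint at $q$ change sign. These cancel, except for eight ordered paths through $p,\pm t_1,\pm t_2,q$, each of weight four. The targets thus differ by 64. Every model that factors through the species-resolved $C_3$ errs by at least 32 on one of the two clouds.

## 5 Relation to earlier reconstruction work

The closest work is Anonymous (2026). Besides the five-point theorem, it contains the four-point and $(3,2)$ cases of Proposition S1, for which we include short proofs. Our $(4,1)$ collision realizes its ambiguity template R41 in $\mathbb R^4$. Five-vertex ambiguities without a rank constraint go back to Boutin & Kemper (2007).

The proof of Theorem 2 uses balance of signed graphs (Harary, 1953). The twist in (1) is in the spirit of Cai et al. (1992). The case $d=3$, $k\ge4$ also follows from the classical invariants of vectors and symmetric tensors (Smith, 1971).

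Theorem 3 builds on three ideas. Domina & Ceriotti (2026) combine two cyclic patterns of coprime periods whose relative handedness is hard to detect. Reflecting an axial point appears there and in Pozdnyakov et al. (2020). Periodic constructions with equal triple correlations are due to Grünbaum & Moore (1995) and Keleti & Kolountzakis (2006). Our addition is to combine three patterns, one for each nonidentity element of the group generated by two reflections.

Edidin & Katz (2024) study generic recovery from the dihedral bispectrum, and Hordan et al. (2026) bound the polynomial degree of separating invariants. Neither determines thresholds in the number or species of the points.

## 6 Limitations and conclusion

All results concern unit weights and unlimited resolution. Theorem 3 gives upper bounds for reflection-even correlations, and we do not claim that they are optimal. The planar row of Theorem 1 allows coincident points and points at the origin. For simple planar clouds we only place the threshold between six and eight. For $C_3^+$ in $\mathbb R^3$, Section S3 shows that the threshold is six if points may coincide. We do not determine it for simple clouds.

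Within the stated model, the third-order question is settled for every dimension and composition. In three dimensions, the only minimal obstruction is two like pairs and two further points. It is the case $k=3$ of a chain that gives the exact threshold $2k$ for species of multiplicity at most two.

## References

Anonymous. A sharp six-neighbor expressivity threshold for third-order geometric invariants. Submission to ICLR 2027, 2026.

A. P. Bartók, R. Kondor, and G. Csányi. On representing chemical environments. *Phys. Rev. B*, 87:184115, 2013.

M. Boutin and G. Kemper. Lossless representation of graphs using distributions. arXiv:0710.1870, 2007.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

M. Domina and M. Ceriotti. Using large language models to probe the limits of atom-centered structural descriptors. arXiv:2607.26984, 2026.

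R. Drautz. Atomic cluster expansion for accurate and transferable interatomic potentials. *Phys. Rev. B*, 99:014104, 2019.

D. Edidin and J. Katz. The reflection invariant bispectrum: signal recovery in the dihedral model. arXiv:2408.09599, 2024.

F. A. Grünbaum and C. C. Moore. The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. *Acta Cryst. A*, 51:310–323, 1995.

F. Harary. On the notion of balance of a signed graph. *Michigan Math. J.*, 2:143–146, 1953.

S. Hordan, H. Derksen, M. Petrache, and N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.

T. Keleti and M. N. Kolountzakis. On the determination of sets by their triple correlation in finite cyclic groups. arXiv:math/0603415, 2006.

S. N. Pozdnyakov, M. J. Willatt, A. P. Bartók, C. Ortner, G. Csányi, and M. Ceriotti. Incompleteness of atomic structure representations. *Phys. Rev. Lett.*, 125:166001, 2020.

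G. F. Smith. On isotropic functions of symmetric tensors, skew-symmetric tensors and vectors. *Int. J. Eng. Sci.*, 9:899–916, 1971.

# Supplementary Material

Points at the origin can be recognized in every card. We delete them in all injectivity proofs. In those proofs, a prime marks the counterpart in $Y$ of a quantity in $X$.

## S1 Shells with at most two points

The chain (1) proves existence in Theorem 2. For the converse, let $X,Y$ be a $C_k$ collision, with $k\ge3$ and all shells of size at most two.

### S1.1 The signed graph

Write a uniform draw from shell $i$ as $x_i=c_i+\eta_it_i$, where $\eta_i$ is a uniform sign and $c_i\perp t_i$. For a single or doubled point, $t_i=0$. Put

$$M_i=\mathbb E\,x_ix_i^T=c_ic_i^T+t_it_i^T .$$

The quantities $c_a\cdot c_b$, $c_a^TM_ic_b$ and $\operatorname{tr}(M_iM_j)$ each use at most three draws. Hence

$$c_a\cdot c_b,\qquad (c_a\cdot t_i)(t_i\cdot c_b),\qquad (t_i\cdot t_j)^2$$

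agree in the two clouds. Choose the sign of each $t_i'$ so that $c_a'\cdot t_i'=c_a\cdot t_i$ for all $a$.

Join distinct shells $i,j$ if $t_i\cdot t_j\ne0$. Call the edge *negative* if $t_i'\cdot t_j'=-t_i\cdot t_j$. Call $a$ an *anchor* of $i$ if $c_a\cdot t_i\ne0$. An *obstruction* is a cycle, or a path between two distinct anchored vertices, with an odd number of negative edges.

Suppose there is no obstruction. Then there are signs $\varepsilon_i$ such that $\varepsilon_i\varepsilon_j$ is the sign of each edge $ij$, with $\varepsilon_i=1$ at every anchored vertex. Replacing $t_i'$ by $\varepsilon_it_i'$ makes all inner products agree, contrary to noncongruence.

Choose an obstruction with the fewest vertices, preferring a cycle in a tie. Number its vertices $1,\dots,\ell$ in order. Each is a two-point shell.

The obstruction has no chord. Indeed, a chord splits a cycle into two shorter cycles, and splits a path into a shorter path and a cycle with at most $\ell$ vertices. In either case one piece is an obstruction. Similarly, if the obstruction is a path, none of its interior vertices is anchored.

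We will use the following fact. Suppose that the nonzero off-diagonal entries of a symmetric matrix of size at least three form one cycle through all indices. Its determinant is then $\pm2$ times the product around the cycle, plus a polynomial in the diagonal entries and the squared off-diagonal entries. Consequently:

> **(D)** If two such Gram matrices agree up to off-diagonal signs and have opposite cycle products, at least one is nonsingular.

### S1.2 The obstruction is a cycle

Expand $\operatorname{tr}(M_1\cdots M_\ell)$, which uses $\ell$ draws. A term containing some $c_jc_j^T$ is a product of factors $c_a\cdot c_b$ and factors

$$(c_a\cdot t_r)(t_r\cdot t_{r+1})\cdots(t_s\cdot c_b)$$

along proper arcs of the cycle. These agree in $X$ and $Y$, since no smaller obstruction exists. The remaining term is nonzero and changes sign. Hence $\ell>k$.

The shell sizes therefore contain $(2^{k-1},1,1)$. Applying (D) to $t_1,\dots,t_\ell$ gives $d\ge\ell>k$.

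### S1.3 The obstruction is a path

Choose anchors $a$ of $1$ and $b$ of $\ell$. Necessarily $a\ne1$ and $b\ne\ell$. The product

$$\Pi=(c_a\cdot t_1)(t_1\cdot t_2)\cdots(t_\ell\cdot c_b)$$

is nonzero, and $\Pi'=-\Pi$. Put $y_i=c_i+\eta_it_i$ for shells on the path and $y_i=c_i$ for the others. Define

$$Z_{ij}=y_i\cdot y_j-c_i\cdot c_j,\qquad W=\mathbb E\,[Z_{a1}Z_{12}\cdots Z_{\ell-1,\ell}Z_{\ell b}].$$

This mean uses one draw from each shell on the path, and one further independent draw for each of $a,b$ that is off the path. If $a=b$ is a one-point shell, one further draw suffices.

We claim that $W\ne W'$. A nonzero term of the expansion selects, from each of the $\ell+1$ factors, either an *edge* $\eta_i\eta_{i+1}\,t_i\cdot t_{i+1}$ or a *mark* $\eta_i\,t_i\cdot c_j$ with $i\in\{1,\ell\}$. Its mean vanishes unless every $\eta_i$ occurs an even number of times. So in a surviving term, all $\ell-1$ edges occur with the same parity.

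If that parity is even, the term agrees in the two clouds. If it is odd, there must be a mark at each end. Counting factors shows that each edge occurs once, and that the marks come from copies of $Z_{a1}$ and $Z_{\ell b}$. The term then equals $\Pi$. This remains true if $Z_{a1}$ supplies the mark at $\ell$, because that forces $a=\ell$ and $b=1$. At least one odd term exists, so $W-W'$ is a positive multiple of $\Pi$.

**Size.** Since $W$ uses at most $\ell+2$ draws, $\ell\ge k-1$. Suppose $N\le2k-1$. Then $\ell=k-1$ and at most one point lies off the path. So $W$ uses at most $k$ draws, a contradiction. Hence $N\ge2k$, and the shell sizes contain $(2^{k-1},1,1)$.

**Dimension.** We show that $d\ge\ell+1\ge k$. If some shell $e$ anchors both ends, apply (D) to $c_e,t_1,\dots,t_\ell$. Otherwise $c_a\cdot t_\ell=c_b\cdot t_1=0$, and we consider the Gram matrix of $c_a,t_1,\dots,t_\ell,c_b$. If $c_a\cdot c_b\ne0$, apply (D) again. If $c_a\cdot c_b=0$, the matrix is tridiagonal with nonzero entries next to the diagonal, so its rank is at least $\ell+1$.

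### S1.4 Parity-odd channels

Suppose that $d=k=3$ and $C_3^+(X)=C_3^+(Y)$. By the dimension bounds, the obstruction is a path with $\ell=2$. Neither of its vertices anchors the other, since $W$ could then be formed with three draws. So $Z_{12}=\eta_1\eta_2g$, where $g=t_1\cdot t_2=-g'\ne0$.

For an independent draw $x$ from any shell $e$,

$$\mathbb E\,[\det(x,y_1,y_2)Z_{12}]=g\det(c_e,t_1,t_2).$$

This mean is determined by $C_3^+$. Hence the products $\det(c_e,t_1,t_2)\det(c_f,t_1,t_2)$ agree in the two clouds.

Put $\alpha_e=c_e\cdot t_1$ and $\beta_e=c_e\cdot t_2$. Written as a determinant of inner products, each such product is $g(\alpha_e\beta_f+\beta_e\alpha_f)$ plus terms that agree. Thus $\alpha\beta^T+\beta\alpha^T=0$. This is impossible, because both ends are anchored and so $\alpha,\beta\ne0$. Theorem 2 is proved. ∎

## S2 Third order in dimensions three and higher

Colour each pair of points by its inner product together with its unordered pair of shell labels. On three or more points, a colour-preserving bijection is a congruence, since the three label pairs of a triangle determine the label of each vertex. We treat colours as commuting indeterminates, so that a triangle becomes a cubic monomial.

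**Lemma S1 (Apex reconstruction).** *An edge-coloured $K_4$ with a marked vertex is determined by the opposite triangle and the multiset of the three triangles through the marked vertex.*

*Proof.* Let $u_1,u_2,u_3$ be the colours at the marked vertex, and let $w_h$ be the colour of the edge disjoint from the $h$th of these edges. The data determine the multiset of the $u_h$, so number two candidates to make these agree. Equality of the three triangles gives

$$\sum_h(w_h-w_h')/u_h=0 .$$

Multiply by a colour $x$ and set $x=0$. This shows that the linear form $\sum_{h:\,u_h=x}(w_h-w_h')$ is a multiple of $x$. Its coefficients sum to zero, so it vanishes. Hence the multisets of pairs $(u_h,w_h)$ agree. ∎

**Proposition S1.** *In every dimension, $C_3$ determines a cloud if $N\le4$, or if its shell sizes are $(3,1,\dots,1)$ or $(3,2)$.*

*Proof.* For $N\le3$ the cloud is a card. For $N=4$, choose matching triangles and apply Lemma S1. In the other cases, let $x_1,x_2,x_3$ be the three-point shell and put $w_h=x_i\cdot x_j$, where $\{h,i,j\}=\{1,2,3\}$.

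*Sizes $(3,1,\dots,1)$.* Let $z_1,\dots,z_n$ be the other points. Their mutual inner products are known. It remains to recover the three records

$$(w_h,\ x_h\cdot z_1,\ \dots,\ x_h\cdot z_n).$$

The cards give the projection of this multiset to every pair of coordinates. For pairs involving $w_h$, use the card $\{x_i,x_j,z_s\}$ and the known sum $\sum_hx_h\cdot z_s$. If at most three records are not all equal, some coordinate takes some value exactly once. The projections involving that coordinate then reveal a whole record. Remove it and repeat.

*Sizes $(3,2)$.* Let $y,z$ be the pair. Regard the values $u_h=x_h\cdot y$ and $v_h=x_h\cdot z$ as indeterminates, one for each real value. Regard the values $w_h$ as indeterminates from a separate family. The cards $\{x_h,y,z\}$ let us number $Y$ so that each row $(u_h',v_h')$ is $(u_h,v_h)$ or its reverse. With $Q_h=u_iu_j+v_iv_j$, the cards containing two of the $x_h$ give

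$$\sum_hw_hQ_h=\sum_hw_h'Q_h'. \tag{3}$$

After exchanging $y',z'$ if necessary, at most one row is reversed. Suppose it is the third. Setting all $w$-variables to one in (3) gives

$$(u_3-v_3)(u_1+u_2-v_1-v_2)=0 .$$

So either reversal fixes the third row, or it preserves the multiset of the first two rows. In both cases $Y$ can be renumbered so that no row is reversed.

Now $Q_h'=Q_h$, and $w'$ is a permutation of $w$. Comparing coefficients in (3) for the $w$-values that occur once shows that the multisets of pairs $(w_h,Q_h)$ agree. Thus $w'$ arises from $w$ by transpositions of indices with equal $Q_h$. If, say, $Q_1=Q_2$, then

$$u_3(u_2-u_1)+v_3(v_2-v_1)=0 .$$

Either the first two rows are equal, or they are reverses of each other and $u_3=v_3$. In both cases the transposition is induced by a relabelling that preserves the array of rows. ∎

**Proposition S2.** *In $\mathbb R^3$, $C_3$ determines every cloud with $N\le5$, allowing species and coincident points.*

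*Proof.* We may take $N=5$. Suppose first that no labelled point is repeated. Rescale each species, by the same positive factor in both clouds, so that different species have disjoint sets of radii. Forget the labels and apply the five-point theorem. The resulting congruence preserves radii, hence species, and it survives undoing the rescaling.

Otherwise, count the identical pairs, which are visible in the two-cards. The counts $1,2,3,4,6,10$ correspond to the multiplicities $(2,1,1,1)$, $(2,2,1)$, $(3,1,1)$, $(3,2)$, $(4,1)$, $(5)$.

- For $(2,1,1,1)$, discard the triangles containing an identical pair. Those through the double point occur twice, so the opposite triangle is the only one of odd multiplicity. Apply Lemma S1.
- For $(2,2,1)$ and $(3,1,1)$, the underlying triangle is a card. Its edges occur with multiplicities $4,2,2$ and $1,3,3$, respectively. This identifies the colour opposite the exceptional vertex, and so the cloud.
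- With at most two different points, the one- and two-cards suffice. ∎

**Proof of Theorem 1 for $d\ge3$.** Suppose the shell sizes do not contain $(2,2,1,1)$. If $N\ge6$, at most one shell has more than one point, and it has at most three. Section S1 or Proposition S1 then gives reconstruction. If $N\le5$ and $d=3$, use Proposition S2. If $N\le5$ and the sizes also avoid $(4,1)$, then either $N\le4$ or every shell has at most three points. Section S1 and Proposition S1 cover these cases in every dimension.

Conversely, (1) handles every $\lambda$ containing $(2,2,1,1)$. A remaining $\lambda$ that contains $(4,1)$ has $N=5$. For it, choose unit vectors $u_1,\dots,u_4\in\mathbb R^4$ with $u_1\cdot u_2=u_3\cdot u_4=0$ and with the other four inner products equal to $0.1,0.2,0.3,0.4$. This Gram matrix is positive definite by diagonal dominance. Define $p$ by

$$(p\cdot u_i)_{i=1}^4=(1,1,-1,-1),$$

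and compare $\{u_1,\dots,u_4,p\}$ with $\{u_1,\dots,u_4,-p\}$.

Negating $p$ exchanges the cards on $\{p,u_1,u_2\}$ and $\{p,u_3,u_4\}$. It preserves every other three-card, and the multisets of smaller cards. Since $\|p\|>1$, a congruence must permute the $u_i$. The four distinct inner products force it to fix each of them, so it is the identity. The clouds are therefore noncongruent. ∎

## S3 Third order on the line and in the plane

On the line, a shell is determined by its size, radius and mean $c_i$. The products $c_ic_j$ determine all the means up to one common sign. This settles $d=1$.

### S3.1 Two planar collisions

Place the shells below on circles of different radii. Angles are in degrees, and any further points are placed at the origin.

*Sizes $(3,3)$.* Both clouds contain $T=\{10,130,250\}$. The other shell is $\{0,0,120\}$ in $X$ and $\{0,120,120\}$ in $Y$. These two triples are mirror images. Their proper submultisets can be matched by rotations that preserve $T$. Hence all cards of size at most three agree. The only isometry between the triples is $\theta\mapsto120-\theta$, and it does not preserve $T$.

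In $\mathbb R^3$, reflections of the plane extend to rotations, so this pair also has equal $C_3^+$. Together with Proposition S2, this shows that the threshold for $C_3^+$ is six when points may coincide.

*Sizes $(4,2,2)$.* Both clouds contain $S=\{10,100,190,280\}$ and $P=\{0,90\}$. The third shell $U$ is $\{0,180\}$ in $X$ and $\{90,270\}$ in $Y$. Cards missing $U$, $S$ or $P$ are matched by the identity, by $\theta\mapsto90-\theta$, or by a quarter-turn, respectively. Cards meeting all three shells are matched by the quarter-turn taking their point of $P$ to the other point of $P$. Only the identity preserves both $S$ and $P$, so the clouds are noncongruent.

### S3.2 A reference shell

Suppose that $C_3(X)=C_3(Y)$ and that the shell sizes contain neither $(3,3)$ nor $(4,2,2)$. Then at most one shell has more than two points, and it has at most five. If it has four or five, at most one shell has exactly two. If no shell has size one or two, Proposition S2 applies.

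Otherwise choose a *reference* shell. Take a singleton if possible, failing that a pair that is not antipodal, and failing that an antipodal pair. Rotate both clouds so that it lies at angle $0$ or at angles $\pm\theta$.

Identify the plane with $\mathbb C$. Let $F_j(m)=\sum e^{\mathrm im\varphi}$, summed over the angles of shell $X_j$, and define $G_j$ likewise for $Y_j$. The real numbers

$$\operatorname{Re}\,[F_j(m)F_l(n)F_h(-m-n)] \tag{4}$$

are determined by $C_3$. The reference has the real transform $\rho(m)=1$ or $\rho(m)=2\cos m\theta$. Hence

$$\operatorname{Re}[F_j(m)F_l(n)]=\operatorname{Re}[G_j(m)G_l(n)]\quad\text{whenever }\rho(m+n)\ne0. \tag{5}$$

The integer zeros of $\rho$, if there are any, form one class $q \bmod 2q$. Here $q=1$ exactly when the reference is antipodal.

### S3.3 The reference is not antipodal

We have $\rho(0)\rho(1)\ne0$, and $\rho$ has no consecutive zeros. Taking $l$ to be the reference and $n\in\{0,1\}$ in (5) gives $\operatorname{Re}F_j=\operatorname{Re}G_j$.

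Now apply (5) with both $n$ and $-n$. The products $\operatorname{Im}F_j(m)\operatorname{Im}F_l(n)$ agree with those for $G$, except possibly when $\{m,n\}\equiv\{0,q\}\pmod{2q}$. In particular, each nonzero imaginary part is either preserved or negated. If all the signs are the same, the clouds are congruent.

Otherwise the imaginary parts are supported on the classes $0$ and $q$ modulo $2q$. They are nonzero on both classes, with one sign on each. Reflect $Y$ so that the sign is positive on the class $0$.

For some $j$, the signed multiset $X_j-\overline{Y_j}$ is then nonzero, and its transform is supported on multiples of $2q$. It is invariant under rotation by $\pi/q$ and has total mass zero, so $|X_j|\ge2q\ge4$. It follows that $q=2$, and that $X_j$ is the only shell besides the reference. Moreover,

$$X_j=S_1+Z,\qquad \overline{Y_j}=S_2+Z,$$

where $S_1,S_2$ are squares and $|Z|\le1$.

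The transform of $X_j-Y_j=S_1-\overline{S_2}+Z-\overline Z$ is nonzero and supported on $m\equiv2\pmod4$. Its vanishing at $m=1$ gives $Z=\overline Z$. But then it is supported on multiples of four, a contradiction.

### S3.4 The reference is antipodal

Now every shell with at most two points is an antipodal pair. Equation (5) applies to both $n$ and $-n$ whenever $m\equiv n\pmod2$. So on each parity class

$$G_j=\varepsilon\operatorname{Re}F_j+\mathrm i\delta\operatorname{Im}F_j,$$

with signs $\varepsilon,\delta$ independent of $j$ and $m$. On the even class $\varepsilon=1$, as $m=0$ shows.

Suppose the clouds are noncongruent. After reflecting and negating $Y$ as needed, we have $G=F$ at even frequencies and $G=\overline F$ at odd frequencies. Furthermore, none of the following vanishes identically over all shells: the odd real part, the odd imaginary part, and the even imaginary part. Otherwise $Y$ would be $-X$, $X$ or $\overline X$, respectively.

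Only the shell with more than two points can have odd frequencies. Call it $X_0$. Consider a four-point orbit $\{\pm z,\pm\bar z\}$ that carries $s$ points of $X_0$. The relations between $F$ and $G$ say that the multiplicities satisfy

$$Y_0(z)=s/2-X_0(-\bar z),$$

and likewise at the other three points. So $s$ is even, and no point carries more than half of it. The points of $X_0$ on this orbit can therefore be split into pairs of distinct points.

Including the points on the axes, we obtain $X_0=A+B+K$. Here $A$ is symmetric in the real axis, $B$ is symmetric in the imaginary axis, and $K=-K$. At odd frequencies $F_0=\alpha+\mathrm i\beta$, where $\alpha$ and $\mathrm i\beta$ are the transforms of $A$ and $B$. Neither vanishes identically on odd integers, so $A$ and $B$ are nonempty and $|K|\le2$.

At even frequencies $A$ and $B$ have real transforms. The even imaginary part of some shell $h$ therefore comes from a single antipodal pair off the axes. This gives $\operatorname{Im}F_h(2)\ne0$. Either that pair is $K$, or it is a second two-point shell and $|X_0|=3$. In both cases $|A|+|B|\le3$.

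Apply (4) to the shells $0,0,h$ with frequencies $m,2-m,-2$. It gives

$$\alpha(m)\beta(2-m)+\beta(m)\alpha(2-m)=0\qquad(m\text{ odd}).$$

If $|A|=1$, then $\alpha$ is a nonzero constant on odd integers. We get $\beta(1)=0$ and $\beta(m)=\beta(m-2)$, so $\beta$ vanishes. If $|B|=1$, then $\beta(m)=\beta(2-m)=\pm1$. We get $\alpha(1)=0$ and $\alpha(m)=-\alpha(m-2)$, so $\alpha$ vanishes. Both are contradictions, and Theorem 1 is proved. ∎

## S4 Collisions at orders five to nine

### S4.1 Combining three patterns

In cylindrical coordinates let $\sigma:\theta\mapsto-\theta$ and $\tau:z\mapsto-z$. A *pattern* of modulus $n$ is a finite collection of rings about the $z$-axis, each carrying a subset of $\mathbb Z_n$. A *shift* translates all these subsets by the same amount. The map $\sigma$ negates the subsets, and $\tau$ negates the heights. The order-$j$ *cyclic correlation* is the $j$th tensor power of the counting measure, averaged over shifts.

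If $n$ divides $L$, realize the pattern by placing a point at angle $2\pi m/L$ on a ring whenever $m \bmod n$ belongs to that ring's subset. Rotation by $2\pi/L$ acts as a unit shift. Realization is linear, so it preserves equality of cyclic correlations.

Let $v\in\{\tau,\sigma\tau,\sigma\}$. Say that a pattern $P$ has *type* $v$ and *depth* $a$ if both of the following hold.

- The image $vP$ is a shift of $P$.
- The image $P^*$ under either of the other two maps is not a shift of $P$, but has the same cyclic correlations of all orders below $a$.

The two choices of $P^*$ are shifts of each other. We also admit the *pole* $\{e_3\}$. It has modulus one, type $\sigma$ and depth one, and it is always realized as a single point.

**Lemma S2 (Depths add).** *Let $P_1,P_2,P_3$ have types $\tau,\sigma\tau,\sigma$, depths $a_i$, and pairwise coprime moduli $n_i$. Suppose that $P_1$ lies at height zero and $n_2\ge3$. Realize them with $L=n_1n_2n_3$, scaled so that no sphere about the origin meets two of them. Then*

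$$X=P_1\cup P_2\cup P_3,\qquad Y=P_1\cup P_2\cup P_3^*$$

*form a $C_k$ collision for $k=a_1+a_2+a_3-1$.*

*Proof.* Consider all clouds whose $i$th part is a shift of $P_i$ or of $P_i^*$. Call such a cloud even or odd according to its number of stars. Let $\Gamma$ be generated by $\sigma$, $\tau$ and rotation by $2\pi/L$. By the Chinese remainder theorem, the rotations shift the three parts independently. Each of $\sigma,\tau,\sigma\tau$ toggles the star on exactly two parts. So the even clouds form one $\Gamma$-orbit and the odd clouds form another.

Expand $C_k(X)$ multilinearly in the three parts. In each term, some part $i$ supplies fewer than $a_i$ factors. Average first over the rotations by multiples of $2\pi/n_i$. These fix the other two parts and run through all shifts of part $i$. The term is therefore unchanged when $P_i$ is replaced by $P_i^*$. The resulting cloud is odd, so an element of $\Gamma$ carries it to $Y$ part by part. Thus each term equals the corresponding term of $C_k(Y)$.

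A congruence from $X$ to $Y$ must preserve $P_1$, which spans the horizontal plane because $n_2\ge3$. It therefore acts as a planar isometry together with a sign on $z$. It maps an angle in $(2\pi/L)\mathbb Z$ to another such angle, so it lies in $\Gamma$. This is impossible, since $X$ is even and $Y$ is odd. ∎

### S4.2 The patterns

The rings of each $A_n$ have height zero and radii $1,2$, in the order listed. The rings of $B_n$ and $H_n$ have radius one and the indicated heights. *Size* is the number of points per period $n$.

| Pattern | Type | Rings | Depth | Size |
|---|---|---|---|---|
| $A_4$ | $\tau$ | $\{0,1\}$; $\{0,2\}$ | 3 | 4 |
| $A_7$ | $\tau$ | $\{0,1,3\}$ | 3 | 3 |
| $A_{1001}$ | $\tau$ | $\{-3,\dots,3\}$ mod 77; $\{-2,\dots,4\}$ mod 91 | 4 | 168 |
| $B_3$ | $\sigma\tau$ | $z=1$: $\{1\}$; $z=-1$: $\{-1\}$ | 2 | 2 |
| $B_4$ | $\sigma\tau$ | $z=0$: $\{0,1\}$; $z=1$: $\{0,2\}$; $z=-1$: $\{1,3\}$ | 3 | 6 |
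| $B_{30}$ | $\sigma\tau$ | $z=0$: $\{\pm1,\pm2\}$ mod 10; $z=1$: $\{1,2\}$ mod 6; $z=-1$: $\{4,5\}$ mod 6 | 4 | 32 |
| $H_{11},H_{17}$ | $\sigma$ | $z=1$: $\{\pm1\}$; $z=-1$: $\{\pm2\}$ | 2 | 4 |

Each pattern is fixed by its type map, except $B_4$, which is shifted by $-1$. It remains to check the depths.

**The patterns $B_3$ and $H_n$.** The map $\tau$ exchanges two rings with equal counts, so it preserves the first cyclic correlation. A shift $s$ that exchanged the rings would have $2s$ stabilizing each subset. These stabilizers are trivial and the moduli are odd, so $s=0$, which does not exchange them.

**The pattern $A_7$.** Reflection preserves the second cyclic correlation of any single ring. It reverses the cyclic gap sequence $1,2,4$, so its image is not a shift.

**The other four patterns.** Write each of $A_4,B_4,A_{1001},B_{30}$ as $E\cup F$, where $E$ is the first ring. Up to a shift, the starred pattern is $E\cup(F+s)$, with $s=1,1,-2,3$, respectively. The shifts that fix $E$ are the multiples of $4,4,77,10$. The shifts that carry $F$ to $F+s$ are congruent to $s$ modulo $2,2,91,6$. In each case the two conditions are incompatible, so the starred pattern is not a shift.

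In $A_4$ and $B_4$, the differences between $E$ and each ring of $F$ are uniformly distributed modulo four. Hence the second cyclic correlation does not depend on $s$.

In $A_{1001}$ and $B_{30}$, the parts $E$ and $F$ have periods $qa$ and $qb$, where $(q,a,b)$ is $(7,11,13)$ or $(2,5,3)$. Every ring is equidistributed modulo $q$. A term of a cyclic correlation of order at most three has at most one factor from one of the two parts.

Suppose that part is $F$. Shifts by multiples of $qa$ fix $E$, and averaging over them makes every ring of $F$ uniform. The term is thus independent of $s$. If the part is $E$, first shift the whole pattern by $-s$ and exchange the roles. This proves depth four.

### S4.3 Point counts

Lemma S2 now gives the following collisions.

| Order | Patterns | $L$ | Number of points |
|---|---|---|---|
| 5 | $A_4$, $B_3$, pole | 12 | $12+8+1=21$ |
| 6 | $A_7$, $B_4$, pole | 28 | $12+42+1=55$ |
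| 7 | $A_7$, $B_{30}$, pole | 210 | $90+224+1=315$ |
| 8 | $A_7$, $B_{30}$, $H_{11}$ | 2,310 | $990+2{,}464+840=4{,}294$ |
| 9 | $A_{1001}$, $B_{30}$, $H_{17}$ | 510,510 | $85{,}680+544{,}544+120{,}120=750{,}344$ |

All these clouds are simple and use one species. Together with the eleven-point pair of Section 3, they prove Theorem 3. ∎
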